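# How Many Classes Can a Tree Network Distinguish with One Code Matrix per Level?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $M$-ary classification in a tree of degree $N$ and height $K$ with one-bit links. In the coding based architecture of Kailkhura, Vempaty and Varshney, all nodes of a level share a code matrix. We determine how many classes this architecture can distinguish when its fusion rules are chosen optimally. For $M\le 2^N-2$, the error probability can be made doubly exponentially small in $K$, however weak the observations are. For $M=2^N-1$, the optimal error probability is $2\pi_*/K+O(K^{-2}\log K)$, where $\pi_*$ is the smallest prior. The leading term depends on neither the degree nor the observation laws. For $M=2^N$, the error probability is bounded away from zero, although node-dependent rules make it doubly exponentially small. We also find the optimal per-level growth of the error exponent for fixed $M$ and large $N$. It is governed by the Plotkin bound.

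## I. Introduction

A sensor network with limited bandwidth must often choose among many classes while each node sends a single bit. In the parallel topology, this can be done with a binary code matrix whose rows represent the classes and whose columns specify the local rules [2]. Recent work in that topology uses random hyperplanes as the local rules [3]. Giving many sensors the same rule is harmless there, since $M(M-1)/2$ different rules suffice for asymptotic optimality [4].

For trees of fixed degree, sharp results concern two hypotheses. Kanoria and Montanari [5] showed that, with one-bit messages, the logarithm of the inverse error probability grows by a factor of at most $(N+1)/2$ per level. Majority voting attains this for odd $N$. Zhang et al. [6] obtained the factor $\sqrt{N(N+2)}/2$ for even $N$ by alternating the tie-breaking rule. Both schemes use one rule per level. For more hypotheses, numerical design methods are available [7].

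Kailkhura, Vempaty and Varshney [1] brought code matrices to trees. They assume $N\ge\log_2M$ and, on grounds of symmetry, give every node of a level the same matrix. Their vanishing-error guarantee needs leaves that classify correctly with probability above one half, and codes of minimum distance at least $2(M-2)$. It therefore covers at most $N/2+2$ classes, whereas the fusion center (FC) can receive $2^N$ different words. How many classes the architecture can carry, and what its symmetry costs, do not appear to have been asked.

In this paper, we answer both questions. What matters is the number of unused words. Two unused words allow doubly exponential decay, one allows an error of exactly $(2\pi_*+o(1))/K$, and with none the error cannot vanish. The closest precedent we know is Koplowitz's theorem [8] that a time-varying automaton in general needs $M+1$ states to resolve $M$ hypotheses, and that this many suffice. That automaton receives a fresh observation at every step. In a tree, observations enter only at the leaves, and the bits of each word come from independent subtrees, so different arguments are needed.

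Our constructions use AND/OR amplification, which is due to Moore and Shannon [9] and Valiant [10]. Papadimitriou, Petti and Vempala [11] extended it to arbitrary thresholds using random gates. Our bound for large $N$ combines the product of exponents used in [5] with Plotkin's averaging argument [12].

Section II gives the model. Section III presents the schemes and the matching converses. Section IV treats the rate of decay for large degree, and Section V concludes.

## II. Preliminaries

### A. Network Architecture

Let $T(K,N)$ be the perfect tree of degree $N\ge2$. We index levels by height, so the leaves have height $0$ and the FC has height $K$. Each node other than the FC has a *position* $j\in\{1,\dots,N\}$ among its siblings, and sends one bit to its parent over an error-free link.

There are $M\ge2$ hypotheses $H_m$ with priors $\pi_m$, and $\pi_*=\min_m\pi_m>0$. Under $H_m$, the leaves make i.i.d. observations with law $\nu_m$. We assume that the $\nu_m$ are distinct and that some two are not mutually singular. The Bayes error $r_1$ for $N$ unquantized observations is then positive.

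Rules may depend on $K$ and may be randomized, independently across nodes. Unless stated otherwise, implied constants may depend on $N$, the priors and the laws. Logarithms are to base two, and $\|\cdot\|$ is the maximum norm.

### B. Code Matrix Schemes

A scheme is *level-symmetric* if each node's rule depends only on its height and position. An intermediate level is then described by a stochastic matrix $W$ on $\{0,1\}^N$. A node in position $j$ that receives the word $X$ draws $Z\sim W(\cdot|X)$ and sends $Z_j$.

In a *code matrix scheme*, each intermediate level has an $M\times N$ binary matrix and a common fusion rule. A node selects a row by this rule and sends the entry in its own column. Equivalently, $W$ has at most $M$ possible output words, and we call such a level *admissible*. This is the architecture of [1], with minimum Hamming distance fusion replaced by an arbitrary fusion rule. We write
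$$P_K^{\rm code}\ \ge\ P_K^{\rm sym}\ \ge\ P_K^{\rm all}$$
for the infimum of the FC's error probability over code matrix schemes, level-symmetric schemes and all schemes.

In a level-symmetric scheme, let $X^t$ be the word received at height $t$. Its bits come from disjoint subtrees. Under $H_m$ it therefore has a product law $\mu_m^t$, determined by its mean $p_m^t\in[0,1]^N$. We call $(p_1^t,\dots,p_M^t)$ a *configuration*. It evolves by
$$p_m^{t+1}=T_W(p_m^t),$$
where $T_W(p)$ is the mean of $Z$ when $X$ has the product law with mean $p$. The map $T_W$ is polynomial. Coupling the input bits shows that it is $N$-Lipschitz.

For configurations $\mathbf p,\mathbf q$, write $\mathbf p\Rightarrow\mathbf q$ if, for every $\eta\in(0,1/2]$, some $O(\log(1/\eta))$ admissible levels take $\mathbf p$ to within $\eta$ of $\mathbf q$.

This relation is transitive. Indeed, a second stage of accuracy $\eta/2$ has Lipschitz constant at most $(2/\eta)^C$ for a constant $C$. It suffices to run the first stage to accuracy $(\eta/2)^{C+1}$. We may therefore analyze each stage as if the previous one had reached its target exactly.

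## III. The Number of Distinguishable Classes

### A. Proposed Scheme

The scheme first represents the hypothesis by the bias of a bit. It then moves the hypotheses to distinct words, one at a time.

For each pair $m\ne l$, choose an event whose probabilities under $\nu_m$ and $\nu_l$ differ. Let $\tau$ be $1/4$ plus a combination of their indicators with small positive weights. For weights outside finitely many hyperplanes, the numbers $x_m=\int\tau\,d\nu_m$ are distinct and lie in $(0,1)$. A leaf in position 1 or 2 that observes $y$ sends 1 with probability $\tau(y)$. All other leaves send 0.

We abbreviate $(x,y,0,\dots,0)$ to $(x,y)$, and let $Q=\{00,01,10,11\}$ be the four words of this form. A configuration has $r$ *active* hypotheses if $r$ of its points are $(x_i,x_i)$ with distinct $x_i\in(0,1)$, while the others are *parked* at distinct words outside $Q$. Initially all $M$ hypotheses are active.

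We specify rules on $Q$ only. They are extended by fixing the parked words and sending the remaining words outside $Q$ to $00$. A rule with at most $r$ outputs on $Q$, counting $00$, is admissible. Two operations will be used repeatedly.

- **(a)** On input $b_1b_2$, output $11$ with probability $\alpha_{b_1+b_2}$ and $00$ otherwise. On diagonal points this gives
$$x\mapsto\alpha_0(1-x)^2+2\alpha_1x(1-x)+\alpha_2x^2 .$$
Examples are $x$, $1-x$, $\delta x$ for $\delta\in[0,1]$, $x^2$ (AND) and $1-(1-x)^2$ (OR).
- **(b)** Output $(b_1,b_1\wedge b_2)$. This has three outputs and gives $(x,y)\mapsto(x,xy)$.

Since (a) includes the identity, a scheme can begin with any number of idle levels. We will use the standard estimate
$$|(1-z)^J-e^{-Jz}|\le 1/J,\qquad 0\le z\le1,\quad J=1,2,\dots\tag{1}$$

**Proposition 1.** *Suppose $\mathbf p$ has $r\ge3$ active hypotheses, at $x_1<\dots<x_r$, and a word $v\notin Q$ is unoccupied. Then $\mathbf p\Rightarrow\mathbf q$, where $\mathbf q$ has $r-1$ active hypotheses and the one that was at $x_r$ is parked at $v$.*

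*Proof.* Fix $\theta\in(x_{r-1},x_r)$. For large $n$, put $L=\lfloor n\log(1/\theta)\rfloor$. Applying (b) $n-1$ times takes $(x,x)$ to $(x,x^n)$. Next, output $b_1b_1$ with probability $2^{-L}$ and $b_2b_2$ otherwise. This gives $(z,z)$, where
$$2^Lz=x+(2^L-1)x^n .$$
For $x=x_i$ with $i<r$, the right side is $x_i+O((x_i/\theta)^n)$. For $x=x_r$, it is at least $(x_r/\theta)^n/4$.

Now apply OR $L$ times. By (1), these $O(n)$ levels approach, with error exponentially small in $n$, the points
$$(y_i,y_i)\ \text{ with } y_i=1-e^{-x_i}\quad(i<r),\qquad\text{and}\qquad(1,1).$$
From these points, iterating (b) converges exponentially fast to $(y_i,0)$ and $(1,1)$. Finally, apply the rule $11\mapsto v$, $10\mapsto11$, $01\mapsto00$, $00\mapsto00$. Each rule used has at most three outputs on $Q$, and transitivity completes the proof. ∎

The next proposition is a two-input version of threshold amplification [10], [11], calibrated at the threshold itself.

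**Proposition 2.** *Fix $\theta\in(0,1)$ and finitely many points $x\in(0,1)$. Then $O(\log(1/\eta))$ operations of type (a) take each $x$ to within $\eta$ of $0$, $1/2$ or $1$, according as $x<\theta$, $x=\theta$ or $x>\theta$.*

*Proof.* Let $n$ be a power of two, $L=\lceil n\log(1/\theta)\rceil$ and $\delta=2^{-L}\theta^{-n}\ln2<1$. Square $\log n$ times, multiply by $\delta$, and apply OR $L$ times. By (1), the result is within $2^{-L}$ of $1-2^{-(x/\theta)^n}$. This converges to the stated value exponentially fast in $n$. ∎

By a *code* we mean an assignment of distinct words to the hypotheses. If $M\le2^N-2$, we can park $M-2$ hypotheses and send the last two to $00$ and $11$. One more admissible level relabels the words. Thus
$$\text{the initial configuration}\ \Rightarrow\ \text{any prescribed code}\qquad(M\le 2^N-2).\tag{2}$$

A code that corrects one error has at most $2^N/(N+1)$ words. For larger $M$, we instead change the code from level to level and protect one hypothesis at a time. Let $e_1,\dots,e_N$ be the unit vectors.

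**Proposition 3.** *If $M\le2^N-2$, then $P_K^{\rm code}\le\exp(-\Omega(\lambda^K))$ with $\lambda=2^{1/(M(N-1))}$.*

*Proof.* For each $m$, choose a code $C_m$ in which $H_m$ has the word $0$ and the words $e_1,e_2$ are unused. Put $C_{M+1}=C_1$. We build a block of $N-1$ levels leading from $C_m$ to $C_{m+1}$.

Every level of the block decodes each current codeword as its own hypothesis, and each unused word as $H_m$. The first $N-2$ levels are indexed by $d=N,N-1,\dots,3$. Level $d$ re-encodes with the code obtained from the current one by transposing the words $e_d$ and $e_1+e_2$. Thus $H_m$ keeps the word $0$, and $e_1,e_2$ stay unused. The last level re-encodes with $C_{m+1}$.

For a deterministic level $Z=F(X)$, the derivative of $T_W$ at $0$ sends $e_i$ to $F(e_i)-F(0)$. At level $d$,
$$F(0)=F(e_1)=F(e_2)=0,\qquad F(e_i)\in\{0,e_i\}\ \ (3\le i<d),\qquad F(e_d)\in\{0,e_1+e_2\}.$$
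So the derivative maps ${\rm span}(e_1,\dots,e_d)$ into ${\rm span}(e_1,\dots,e_{d-1})$. The derivative of the last level annihilates $e_1$ and $e_2$. Hence the block has derivative zero at the word of $H_m$.

Let $\Phi$ be the composition of the $M$ blocks. It fixes each word $c$ of $C_1$, and by the chain rule its derivative vanishes there. Taylor's theorem gives a constant $B\ge1$ with
$$\|\Phi(p)-c\|\le B\|p-c\|^2 .$$
By (2), we can come within $1/(2B)$ of $C_1$ at a fixed height $K_0$. After $q$ applications of $\Phi$, the distance is at most $2^{-2^q}$, so the FC errs with probability at most $N2^{-2^q}$. Take $q=\lfloor(K-K_0)/(M(N-1))\rfloor$. ∎

With only one unused word this block is unavailable, but a slower mechanism remains.

**Proposition 4.** *If $M=2^N-1$, then $P_K^{\rm code}\le2\pi_*/K+O(K^{-2}\log K)$.*

*Proof.* Let $H_*$ have prior $\pi_*$. Park $2^N-4$ other hypotheses by Proposition 1, first applying $x\mapsto1-x$ whenever $H_*$ has the largest active value.

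Three hypotheses remain active. Choose a polynomial $g$ of degree at most two that takes the values $-1,0,1$ at their points, with $0$ at $H_*$. For small $\zeta>0$, the map $1/2+\zeta g$ is of type (a). Apply it, and then apply Proposition 2 with $\theta=1/2$.

The resulting target configuration has $H_*$ at $(1/2,1/2)$. The other hypotheses occupy all words except $e_1$ and $e_2$. We come within $\eta=K^{-3}$ of it in $O(\log K)$ levels.

At each of the remaining $L=K-O(\log K)$ levels, send $e_2$ to $e_1$ and fix every other word. This rule is admissible, and it acts by
$$p\mapsto p+w(1-p_1)p_2\,(e_1-e_2),\qquad w=\prod_{j\ge3}(1-p_j),$$
where $p_j$ now denotes the $j$th coordinate. It preserves $p_1+p_2$ and $p_3,\dots,p_N$.

A hypothesis parked outside $Q$ has $w\le\eta$, so it moves by at most $L\eta$. Those near $00$ and $11$ stay within $2\eta$ of their words, because $p_1+p_2$ is preserved.

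Under $H_*$, we have $w=1-O(\eta)$ and $1-p_1=p_2+O(\eta)$ throughout. Therefore
$$p_2\mapsto p_2-p_2^2+O(\eta).$$
The map $y\mapsto y-y^2$ is 1-Lipschitz on $[0,1]$ and increases $1/y$ by at least 1. So finally $p_2\le1/(L+2)+O(L\eta)$. The received word differs from $e_1$ with probability at most
$$(1-p_1)+\sum_{j\ge2}p_j\le 2/L+O(K^{-2}).$$
The FC decides $H_*$ on $e_1$ or $e_2$, and each other hypothesis on its own word. Its error probability is at most $2\pi_*/L+O(K^{-2})$. ∎

### B. Asymptotic Optimality

The converses hold for all level-symmetric schemes. Let $R_t$ be the Bayes error based on $X^t$. Then $R_1\ge r_1$, and the FC errs with probability at least $R_K$.

Both proofs use the same observation. A single node at height $t$ can draw the whole word $Z\sim W(\cdot|X^t)$. Under every hypothesis, each bit of $Z$ has the same law as the corresponding bit of $X^{t+1}$.

**Proposition 5.** *If $M=2^N-1$, then $P_K^{\rm sym}\ge2\pi_*/K-O(K^{-2}\log K)$.*

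*Proof.* We first show that if $R:=R_{t+1}\le\pi_*/4$, then
$$R_t\le R+\frac{R^2}{2\pi_*}+\frac{R^3}{\pi_*^2}.\tag{3}$$
Let $D_1,\dots,D_M$ be the regions of a deterministic Bayes rule for $X^{t+1}$, with conditional errors $\rho_m\le R/\pi_*\le1/4$. Every region is nonempty, so each has at most two words.

Fix $m$, and write $\mu=\mu_m^{t+1}$ and $\rho=\rho_m$. Let $u$ be a most likely word of $D_m$, and put $\epsilon_j=\mu\{x:x_j\ne u_j\}$. We claim that there is a set $J$ of coordinates such that $D'_m=\{x:x_J=u_J\}$ is contained in $D_m$ and $s=\sum_{j\in J}\epsilon_j$ satisfies
$$s<1,\qquad s-s^2/2\le\rho.\tag{4}$$

Suppose first that $D_m$ consists of one word or of two adjacent words. Take $D'_m=D_m$. Then $3/4\le\prod_{j\in J}(1-\epsilon_j)\le e^{-s}$, so $s<1$. Bonferroni's inequality gives $\rho\ge s-s^2/2$.

Otherwise $D_m=\{u,v\}$, where $u$ and $v$ differ in at least two coordinates $a,b$. Take $D'_m=\{u\}$. Exchanging the $a$th bits of $u$ and $v$ gives distinct words $u',v'\notin D_m$. Since $\mu$ is a product law,
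$$\mu(v)^2\le\mu(u)\mu(v)=\mu(u')\mu(v')\le\rho^2/4 .$$
Thus $e^{-s}\ge\mu(u)\ge5/8$, so $s<1$. Also $\mu(v)\le\epsilon_a\epsilon_b\le(\epsilon_a^2+\epsilon_b^2)/2$, and hence
$$\rho=1-\mu(u)-\mu(v)\ \ge\ s-\sum_{i<j}\epsilon_i\epsilon_j-\frac{\epsilon_a^2+\epsilon_b^2}{2}\ \ge\ s-\frac{s^2}2 .$$
This proves (4). Since $\rho\le1/4$, it follows that
$$s\le1-\sqrt{1-2\rho}\le\rho+\rho^2/2+\rho^3 .$$

A node at height $t$ can draw $Z$ and decide $H_m$ when $Z\in D'_m$. By the union bound, its error under $H_m$ is at most the corresponding $s$. Therefore
$$R_t\le\sum_m\pi_m\left(\rho_m+\rho_m^2/2+\rho_m^3\right),$$
and (3) follows from $\rho_m\le R/\pi_*$.

Since $R_1>0$, (3) shows that every $R_t$ is positive. Put $g_t=1/R_t$. By (3),
$$g_{t+1}\le g_t+\frac1{2\pi_*}+\frac1{\pi_*^2\,g_{t+1}}\qquad\text{whenever } g_{t+1}\ge4/\pi_* .\tag{5}$$
Define
$$\bar g_t=\max\Big\{\frac1{r_1},\frac4{\pi_*}\Big\}+\frac t{2\pi_*}+\frac2{\pi_*}\sum_{i=1}^t\frac1i .$$
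Then $g_1\le\bar g_1$. Suppose $g_t\le\bar g_t$ and $g_{t+1}>\bar g_{t+1}$. Then (5) applies, and its last term is at most $2/(\pi_*(t+1))$. This gives $g_{t+1}\le\bar g_{t+1}$, a contradiction. Hence $1/R_K\le K/(2\pi_*)+O(\log K)$, uniformly over schemes. ∎

**Proposition 6.** *If $M\ge2^N$, then $\inf_KP_K^{\rm sym}>0$.*

*Proof.* If $M>2^N$, a deterministic Bayes rule never chooses some hypothesis, so the error is at least $\pi_*$. Let $M=2^N$.

Write ${\rm Ent}$ for Shannon entropy and $h$ for the binary entropy function, and put $S_t=\sum_m{\rm Ent}(\mu_m^t)$. Fix $\sigma\in(0,1/4]$ with $MNh(\sigma)\le h(1/4)$. Call height $t$ *sharp* if $S_t\le\sigma$ and the points $p_m^t$ round to distinct words $c_m^t$. Since $h(\epsilon)\ge2\epsilon$ on $[0,1/2]$, a sharp height satisfies
$$\sum_{m,j}\Pr(X_j^t\ne c^t_{m,j}\mid H_m)\le S_t/2 .\tag{6}$$
We claim that if $t+1$ is sharp, then $t$ is sharp and $S_t\le S_{t+1}$.

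Write $c'_m=c_m^{t+1}$. By (6) and the union bound, $\sum_m\Pr(Z\ne c'_m\mid H_m)\le\sigma/2$. So some deterministic rule based on $X^t$ has conditional errors summing to at most $\sigma/2$. Its $2^N$ regions are nonempty, and hence are singletons $\{c_m\}$. Consequently $p_m^t$ rounds to $c_m$, and
$$\mu_m^t(c_m)\ge1-\sigma/2,\qquad S_t\le h(1/4),\qquad W(c'_m|c_m)\ge1-\sigma\ge1/2 .$$

Consider the polytope of stochastic matrices $V$ with $V(c'_m|c_m)\ge1/2$ for all $m$. On it, the function $\phi(V)=\sum_m{\rm Ent}(\mu_m^tV)$ is concave. At an extreme point, each row has the form $V(\cdot|c_m)=\frac12(\delta_{c'_m}+\delta_{z_m})$ for some word $z_m$. There are two cases.

- If $z_m=c'_m$ for all $m$, then $V$ is a permutation and $\phi(V)=S_t$.
- If $z_m\ne c'_m$ for some $m$, then $\mu_m^tV$ gives each of these two words mass at least $1/4$. Hence $\phi(V)\ge h(1/4)\ge S_t$.

Thus $\phi(W)\ge S_t$. The law $\mu_m^{t+1}$ is the product of the marginals of $\mu_m^tW$, so subadditivity of entropy gives $S_{t+1}\ge\phi(W)$. This proves the claim.

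Choose $\xi\in(0,1/2)$ with $MNh(\xi)\le\min\{\sigma,r_1\}$, and suppose $R_K\le\pi_*\xi$. The Bayes regions at height $K$ are then singletons, so $K$ is sharp and $S_K\le r_1$. The claim and (6) give $R_1\le S_1/2\le r_1/2$, a contradiction. ∎

These two obstructions are caused entirely by the symmetry.

**Proposition 7.** *If $M\le2^N$, then $P_K^{\rm all}\le\exp(-\Omega(\gamma_N^K))$, where $\gamma_N=\lfloor(N+1)^2/4\rfloor^{1/2}$.*

*Proof.* Fix a code, and let the $j$th subtree of the FC estimate the $j$th bit of the true codeword. As a function of $m$, this bit is a fixed Boolean formula in indicators $1\{x_m>\theta\}$, with thresholds $\theta$ different from all the $x_l$. Evaluate each occurrence of an indicator on its own subtree by Proposition 2. For any $\epsilon>0$, this gives the bit with conditional errors at most $\epsilon$, at a height independent of $K$.

Now use the alternating rule of [6]. Sending 1 when at least $i$ inputs are 1 gives errors at most $2^N\epsilon^i$ and $2^N\epsilon^{N+1-i}$ for the two values of the true bit. Alternate $i$ between $\lfloor(N+1)/2\rfloor$ and $\lceil(N+1)/2\rceil$. Every two levels replace $\epsilon$ by $O(\epsilon^{\gamma_N^2})$, so it suffices to start with $\epsilon$ small enough. ∎

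Propositions 3–7 together give our main result.

**Theorem 1.** *Let $N\ge2$, and let $P_K$ be either $P_K^{\rm code}$ or $P_K^{\rm sym}$. For any distinct observation laws, some two of which are not mutually singular,*
$$P_K=\begin{cases}\exp(-\Omega(\lambda^K))\ \text{ for some }\lambda>1, & M\le2^N-2,\\[4pt] \dfrac{2\pi_*}{K}+O\Big(\dfrac{\log K}{K^2}\Big), & M=2^N-1,\\[8pt] \Theta(1), & M\ge2^N.\end{cases}$$
*With node-dependent rules, the error is doubly exponentially small in $K$ for every $M\le2^N$.*

*Remark.* In the final stage of Proposition 4, the unused word $e_2$ is decoded as $e_1$, at distance two, although all of its neighbors are codewords. The scheme that attains the constant $2\pi_*$ is therefore not a minimum distance scheme.

### C. Examples

Consider a binary tree with $n=2^K$ sensors and equally likely classes. Theorem 1 and the rates in Propositions 3 and 7 give the following error probabilities.

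| Classes | One code matrix per level | Node-dependent rules |
|---|---|---|
| 2 | $\exp(-\Omega(\sqrt n))$ | $\exp(-\Omega(\sqrt n))$ |
| 3 | $(2+o(1))/(3\log n)$ | $\exp(-\Omega(\sqrt n))$ |
| 4 | bounded away from zero | $\exp(-\Omega(\sqrt n))$ |

For the degree $N=7$ simulated in [1], the distance condition of [1] admits at most 5 classes, and a single-error-correcting code admits at most 16. Theorem 1 gives doubly exponential decay for up to 126 classes, error of order $1/K$ for 127, and an error floor for 128.

## IV. The Rate of Decay for Large Degree

We now show that symmetry also has a cost when unused words are plentiful. In this section, we assume that all the divergences $D(\nu_m\|\nu_l)$ are at most some $I<\infty$. For each class of schemes, define the growth factor
$$\Lambda=\limsup_{K\to\infty}\big(\log(1/P_K)\big)^{1/K},$$
and let $\kappa_M=\lfloor M^2/4\rfloor\big/\binom M2$.

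### A. Proposed Scheme

Take as columns the indicators of all subsets of $\lfloor M/2\rfloor$ hypotheses. Repeat this list as often as it fits into $N$ columns, and pad with zero columns. Every pair of rows differs in a fraction $\kappa_M$ of the list, so the minimum distance satisfies $d\ge\kappa_MN-2^M$.

For large $N$, approach this code by (2), and then use minimum Hamming distance fusion as in [1]. Each level replaces a bit error bound $\epsilon$ by $2^N\epsilon^{\lceil d/2\rceil}$. Starting from a small enough $\epsilon$, we obtain
$$\Lambda^{\rm code}\ge\kappa_MN/2-2^{M-1}.\tag{7}$$

### B. Asymptotic Optimality

**Proposition 8.** $\Lambda^{\rm sym}\le(\kappa_MN+1)/2+\sqrt N$.

*Proof.* Fix a level-symmetric scheme and round each $p_m^t$ to a nearest word $c_m^t$. At each height, a coordinate distinguishes at most $\lfloor M^2/4\rfloor$ pairs of these words. Hence there is a pair $m\ne l$ whose Hamming distances $d_t=d_H(c_m^t,c_l^t)$ satisfy
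$$\frac1K\sum_{t=1}^Kd_t\le\kappa_MN .\tag{8}$$

Call a bit $U$ *separating* if, after complementing it if necessary, both
$$a=-\log\Pr(U=1|H_m)\qquad\text{and}\qquad b=-\log\Pr(U=0|H_l)$$
are at least 1. If $U$ depends on $N^t$ observations, data processing gives $IN^t\ge a/2-1$, and likewise for $b$. Thus $a,b\le E_t:=2(IN^t+1)$.

The $d_t$ bits of $X^t$ at which $c_m^t$ and $c_l^t$ differ are separating. Denote their exponents by $(a_j,b_j)$, numbered so that $a_j/b_j$ is nondecreasing. Put $G_t=\max_ja_jb_j$, with $G_t=0$ if $d_t=0$. For $j\le j'$,
$$(a_jb_{j'})^2\le(a_jb_{j'})(a_{j'}b_j)\le G_t^2 .\tag{9}$$

Let $U$ be a separating bit computed from $X^t$, with exponents $(a,b)$, and let $\psi(x)=\Pr(U=1|X^t=x)$. We claim that
$$ab\le\frac{(d_t+1)^2}4\,G_t+2(N+1)E_t .\tag{10}$$
Each rounded word has probability at least $2^{-N}$ under its own hypothesis. So if $\psi(c_m^t)\ge1/2$ then $a\le N+1$, and if $\psi(c_l^t)<1/2$ then $b\le N+1$. In both cases (10) holds.

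Otherwise, move from $c_m^t$ to $c_l^t$ by flipping the differing bits in the chosen order. At some flip $i$, the value of $\psi$ passes from below $1/2$ to at least $1/2$. The words just after and just before this flip give, respectively,
$$a\le N+1+\sum_{j\le i}a_j,\qquad b\le N+1+\sum_{j\ge i}b_j .$$
By (9), the product of the two sums is at most $i(d_t+1-i)G_t$. Now (10) follows from
$$ab\le(a-N-1)_+(b-N-1)_++(N+1)(a+b).$$

We may assume that the FC's error probability $P_e$ is at most $\pi_*/2$. The indicator that the FC rejects $H_m$ is then separating. Let $G_{K+1}$ be the product of its exponents. One of these is at most $\sqrt{G_{K+1}}$, so $P_e\ge\pi_*2^{-\sqrt{G_{K+1}}}$.

Put $\beta_t=(d_t+1)/2+\sqrt N$. By (10), $G_{t+1}\le\beta_t^2G_t+O(N^t)$. Since $\beta_t^2\ge N$ and $G_1\le E_0^2$,
$$G_{K+1}\le O(K)\prod_{t=1}^K\beta_t^2\le O(K)\Big(\frac{\kappa_MN+1}2+\sqrt N\Big)^{2K}.$$
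The last step uses (8) and the inequality of arithmetic and geometric means. The constants do not depend on the scheme, which proves the proposition. ∎

Combining (7) with Propositions 7 and 8 gives the following.

**Theorem 2.** *Fix $M$ distinct observation laws with finite pairwise divergences. As $N\to\infty$, both $\Lambda^{\rm code}$ and $\Lambda^{\rm sym}$ equal*
$$\kappa_MN/2+O(\sqrt N),$$
*whereas $\Lambda^{\rm all}\ge N/2$.*

*Remark.* After a fixed number of initial levels, minimum distance fusion is thus optimal to first order among all level-symmetric schemes. Since $\kappa_2=1$, symmetry costs nothing to first order for detection. For $M\ge3$ we have $1/2<\kappa_M\le2/3$, so it asymptotically costs at least a third of the growth factor.

## V. Conclusion

A tree with one code matrix per level can distinguish at most $2^N-1$ classes, and it can do so for any distinct observation laws. At this limit the optimal error probability is asymptotic to $2\pi_*/K$, while one class fewer permits doubly exponential decay. For a fixed number of classes and large degree, the Plotkin bound determines the best growth of the error exponent. Our converses allow randomized rules, and our schemes use them in their initial levels. Whether deterministic rules attain the same performance remains open, as does the exact growth factor when $M$ grows with $N$.
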